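# A Near-Linear Downlink Suffices for Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a central server must send to $N$ workers in order to minimize the average of their convex functions in dimension $d$. For existing methods, the downlink cost per worker either grows polynomially with the condition number or the inverse accuracy, or is quadratic in $d$. We give an algorithm, `CCM`, in which every worker receives $\tilde O(d)$ bits and sends $\tilde O(d^2)$ bits *over the whole run*. Up to logarithms, this is the cost of a single distributed Newton step. The result holds for arbitrary Lipschitz convex functions, without smoothness or similarity assumptions, and the accuracy $\varepsilon$ enters only through logarithms. The downlink is optimal up to logarithmic factors: at high accuracy, $\Omega(d\log(1/\varepsilon))$ bits per worker are necessary unless the uplink is exponential in $d$.

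## 1 Introduction

A central server and $N$ workers want to minimize $F=\frac1N\sum_{i=1}^N F_i$, where the convex function $F_i$ of $d$ variables is known only to worker $i$. Messages travel on the *uplink* (worker to server) and on the *downlink* (server to worker).

Philippenko and Dieuleveut [1] asked whether the downlink can be compressed at no cost. Their algorithm `MCM` lets the workers hold perturbed models, controlled by a memory as in `Diana` [2]. Downlink compression then disappears from the leading stochastic term of the rate. They leave open how a communication budget should be divided between the two directions, and suggest that the downlink needs the smaller share [1, Remark 4].

Compressing each message need not reduce the *total* number of bits, because more iterations are required. For smooth strongly convex problems with condition number $\kappa$, the guarantees for `MCM` and `EF21-P+Diana` [3] give a downlink of order $d\kappa$ per worker. The accelerated methods `2Direction` [4] and `BiCoLoR` [5] reach $d\sqrt\kappa$, which is also the cost of uncompressed accelerated descent. Sampling workers with accelerated variance reduction [6] gives $d(1+\sqrt{\kappa/N})$.

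Cutting-plane methods remove the dependence on $\kappa$, but use $d^2$ bits in both directions, as in the protocol of Tsitsiklis and Luo [7]. For linear programs, Ghadiri et al. [8] obtain $d^{3/2}+d^2/N$ bits per worker on average. Compressed Newton methods [9] have rates independent of $\kappa$, but only locally. For non-convex problems, Tyurin [10] proves that the downlink is a bottleneck for methods based on random sparsification.

We show that in convex optimization the downlink of the entire run can be reduced to the size of one model, up to logarithms. The uplink remains that of a cutting-plane method.

**Table 1.** Bits per worker over the whole run, up to logarithmic factors.

| Method | Functions | Uplink | Downlink |
|---|---|---|---|
| `MCM` [1], `EF21-P+Diana` [3] | smooth, strongly convex | $\le d\kappa$ | $d\kappa$ |
| `2Direction` [4], `BiCoLoR` [5] | smooth, strongly convex | $\le d\sqrt\kappa$ | $d\sqrt\kappa$ |
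| Worker sampling [6] | smooth, strongly convex | $d(1+\sqrt{\kappa/N})$ | $d(1+\sqrt{\kappa/N})$ |
| Interior point [8] | linear programs | $d^{3/2}+d^2/N$ | $d^{3/2}+d^2/N$ |
| Cutting planes [7] | convex | $d^2$ | $d^2$ |
| **`CCM` (Theorem 1)** | **convex** | $d^2$ | $\boldsymbol d$ |
| **Lower bound (Theorem 4)** | even with $\kappa\le 3$ | any $2^{o(d)}$ | $\boldsymbol d$ |

**Contributions.**

1. We propose `CCM` (*Conic Compression with Memory*). Each worker receives $\tilde O(d)$ bits and sends $\tilde O(d^2)$ bits. To our knowledge, no earlier protocol for general convex functions has a near-linear downlink at high accuracy with a polynomial uplink.
2. We construct an unbiased downlink compression with messages of $O(\log d)$ bits. Each message decreases a barrier function by $\Omega(1/\log^2 d)$ on average, with no need to stay near a central path.
3. We prove a matching lower bound on the downlink for arbitrary protocols, even when only the server has to learn the solution.

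**Scope.** These are results about communication. Local computation is not counted, and the protocol uses $\tilde O(Nd)$ sequential exchanges. As in `Rand-MCM` [1], different workers receive different messages. For well-conditioned problems, first-order methods have a smaller uplink, and we do not claim that our uplink is optimal.

Section 2 describes the setting and the algorithm. Section 3 gives the guarantees, and Section 4 the lower bound and a statistical consequence. All proofs are in the supplementary material.

## 2 Problem statement

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A=\sqrt{v^\top Av}$.

**Assumption 1.** Each $F_i$ is convex and $G$-Lipschitz on the ball $\mathbb B\subset\mathbb R^d$ of radius $R$ centered at $0$.

Let $F_*=\min_{\mathbb B}F$ and fix $\varepsilon\in(0,1/2]$. In the description of the algorithm and in its analysis, we normalize to $G=R=1$ and $F_i(0)=0$.

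### 2.1 Bidirectional communication framework

Each worker first sends one message. The server then repeatedly selects a worker, sends it a nonempty binary message, and receives a reply. Messages are self-delimiting.

A worker sees only its own link and has no clock. Its replies depend only on its function, on random coins, and on the bits it has received, so timing carries no information. Our algorithm uses private coins at the server only. The lower bound also allows shared coins.

### 2.2 Lifted local models

Worker $i$ extends and regularizes its function:
$$f_i(w)=\min_{v\in\mathbb B}\{F_i(v)+\|w-v\|\}+\frac\varepsilon2\|w\|^2,\qquad w\in\mathbb R^d .$$
Let $w_*$ be the minimizer of $\sum_i f_i$, and let $n=d+2$. The worker owns two mutually dual cones in $\mathbb R^n$:
$$\mathcal K_i=\operatorname{cl}\{(\tau,\tau w,\tau t):\ \tau>0,\ t\ge f_i(w)\},$$
$$\mathcal K_{N+i}=\{(a,b,\tau):\ \tau\ge0,\ \ a+\langle b,w\rangle+\tau f_i(w)\ge0\ \text{ for all }w\}.$$
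Up to scale, a point of the first cone is a model with an upper bound on its loss. A point of the second is an affine minorant of $f_i$.

We call $j\in\{1,\dots,2N\}$ a *block*, and write $\bar j=j\pm N$ for the other block of the same worker. The owner of block $j$ keeps a point $z_j\in\operatorname{int}\mathcal K_j$. The starting points are $o_i=(1,0,2)$ and $o_{N+i}=(2/\varepsilon,0,1)$.

The optimality conditions define a linear subspace $\mathcal M\subset(\mathbb R^n)^{2N}$, known to the server. It consists of all $z$ of the form
$$z_i=(\tau,v,s_i),\qquad z_{N+i}=(a_i,b_i,\tau),\qquad \sum_i b_i=0,\qquad \sum_i(a_i+s_i)=0,$$
with $\tau$ and $v$ common to all workers.

Each block has the barrier
$$\Phi_j(z)=\log\int_{\mathcal K_{\bar j}}e^{-\langle z,X\rangle}\,dX,\qquad z\in\operatorname{int}\mathcal K_j .$$
The log-concave law on $\mathcal K_{\bar j}$ with density proportional to $e^{-\langle z,X\rangle}$ has mean $m_j(z)=-\nabla\Phi_j(z)$ and covariance $\Sigma_j(z)=\nabla^2\Phi_j(z)$. We omit the argument when it is the current point $z_j$.

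### 2.3 The algorithm, `CCM`

**Parameters.** Let $\chi=c_1\log n\ge1$, where $c_1$ is a universal constant fixed in Appendix A.3, and let $\delta=1/(10\chi)$. Let $T=2^D$ be the least power of two such that
$$T>224\,Nn\,\delta^{-2}\log(4S),\qquad\text{where } S=3000\,TN\varepsilon^{-5}.\tag{1}$$
Set $\alpha=1/(4D+6)$, $\rho=\alpha^{D+1}$ and $\Gamma=(12nS/(\varepsilon\rho))^2$. To *round* a vector or matrix means to round its entries to multiples of $\Gamma^{-3}$.

**Memories.** For each block, the server and the owner share a vector $h_j$ and a matrix $H_j$. They will satisfy
$$\tfrac12\Sigma_j\preceq H_j\preceq2\Sigma_j,\qquad \|h_j-m_j\|_{H_j^{-1}}\le\delta^2 .\tag{2}$$

**Downlink communication.** For $j\le N$, both sides compute the same singular value decomposition $H_j^{1/2}H_{\bar j}^{1/2}=\sum_{k=1}^n\lambda_ku_kv_k^\top$. They set
$$e_{j,k}=H_j^{-1/2}u_k,\qquad e_{\bar j,k}=H_{\bar j}^{-1/2}v_k .$$
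For every block they also set $e_{j,0}=h_{\bar j}/\|h_{\bar j}\|_{H_j}$. The *codebook* of block $j$ is $\mathcal E_j=\{\pm e_{j,k}:0\le k\le n\}$. Its elements have $H_j$-norm one.

The server keeps a weight $W_j>0$ for each block. Let $\iota_je$ be the vector equal to $e$ in block $j$ and zero elsewhere. The server draws a pair $(j,e)$, with $e\in\mathcal E_j$, from a law such that
$$\mathbb E[\iota_je]\in\mathcal M,\qquad \mathbb E\big[W_j(\langle h_j,e\rangle-\delta)\big]\ge0 .\tag{3}$$
It finds this law by solving a linear program, which is feasible by Theorem 2. It transmits only the index of $e$.

**Uplink communication.** The algorithm consists of nested calls. A superscript "in" denotes a value at the start of a call. At the end of the call, the owner *refreshes* each block that has moved, as follows.

For positive definite matrices, let $d_\infty(A,B)$ and $d_2(A,B)$ be the operator and Frobenius norms of $\log(A^{-1/2}BA^{-1/2})$. The owner computes $\theta=d_\infty(H_j^{\rm in},\Sigma_j^{\rm in})$ and a simultaneous diagonalization
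$$H_j^{\rm in}=\sum_{k=1}^n y_ky_k^\top,\qquad \Sigma_j=\sum_{k=1}^n\sigma_ky_ky_k^\top .$$
For each $k$ with $|\log\sigma_k|>\theta+\alpha$, it uploads the sign of $\sigma_k-1$ and the rounding $\tilde y_k$ of $|\sigma_k-1|^{1/2}y_k$. Both sides set
$$H_j\leftarrow H_j^{\rm in}+\sum_{k\text{ uploaded}}\operatorname{sign}(\sigma_k-1)\,\tilde y_k\tilde y_k^\top .$$
The owner also uploads the rounding of $m_j$, which becomes $h_j$.

> **Algorithm 1 (`CCM`).** Set $z_j=o_j$ and $W_j=1$. The workers upload the roundings $h_j,H_j$ of $m_j,\Sigma_j$. Execute Run($D$).
>
> **Run(0)**, called a *step*:
> 1. The server draws $(j,e)$ according to (3) and sends the index of $e$.
> 2. The owner sets $z_j\leftarrow z_j+\frac\delta8e$.
> 3. The server sets $W_j\leftarrow W_j\big(1+\frac{\delta}{40n}(\delta-\langle h_j,e\rangle)\big)$.
> 4. If $W_j>4N/\varepsilon$, abort. Otherwise, if $\|z_j\|>S$, decode and stop. Otherwise, refresh block $j$.
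>
> **Run($\ell$)**, for $\ell\ge1$:
> 1. Execute Run($\ell-1$) twice.
> 2. For each block $j$ drawn during this call, *pull back* $z_j\leftarrow\alpha z_j^{\rm in}+(1-\alpha)z_j$, then refresh block $j$.
>
> **Decoding.** If $j\le N$ and $z_j=(\tau,v,s)$, let $\hat w=v/\tau$. If $j=N+i$ and $z_j=(a,b,\tau)$, let $\hat w$ minimize $\langle b,\cdot\rangle+\tau f_i$. The owner uploads a point $w_{\rm out}\in\mathbb B$ within distance $\varepsilon$ of the projection of $\hat w$ onto $\mathbb B$. The server forwards it to all workers.

The workers do not see the call structure, so the server signals it. Before a block moves for the first time in a call, the server tells the owner to push $(z_j,H_j)$ onto a stack. When that call ends, it tells the owner to pull back. Each signal has $O(1)$ bits and is counted.

**Remark 1 (Origin of the ingredients).** The subspace $\mathcal M$ is a homogeneous self-dual embedding in the sense of Ye, Todd and Mizuno [11]. The function $\Phi_j$ is the universal barrier of a cone [12, 13]. The quantity $\langle m_j,m_{\bar j}\rangle$ used in the analysis parallels a proximity measure of Nesterov and Todd [14].

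The closest algorithmic idea is the stochastic central path of Cohen, Lee and Song [15], which samples sparse steps for linear programs. Their analysis keeps each coordinate close to the central path, which relies on the product structure of the orthant.

Lazy low-rank updates go back to Karmarkar [16], and dyadic update schedules appear in robust interior-point methods [17]. Compressed Hessian memories are used in [9]. The pull-back is the Lookahead update [18], applied here at every dyadic scale. The $W_j$ are multiplicative weights.

## 3 Theoretical analysis

Let $\mathcal L=\log(Nn/\varepsilon)$.

**Theorem 1 (Guarantees for `CCM`).** Under Assumption 1, with probability at least $1-\varepsilon$, the server and all workers obtain a point $w_{\rm out}\in\mathbb B$ with
$$F(w_{\rm out})-F_*\le2\varepsilon GR .$$
In every execution, every worker receives at most
$$O\big(d\,\mathcal L\,\log^2(n)\log(Nn\mathcal L)\big)=O(d\,\mathcal L^4)\ \text{ bits}$$
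and sends at most $O(d^2\mathcal L^9)$ bits.

**Smooth and strongly convex problems.** Suppose that the $F_i$ are $L$-smooth and that $F$ is $\mu$-strongly convex with minimizer in $\mathbb B$. Assumption 1 then holds with $G=LR+\max_i\|\nabla F_i(0)\|$. Taking $\varepsilon=\mu R\xi^2/(4G)$ gives a point within distance $\xi R$ of the minimizer. The condition number and the heterogeneity therefore appear only inside logarithms.

**Communication budget.** For quadratic functions, $d^2$ bits up and $d$ bits down trivially suffice, because the functions can be uploaded. Uploading a general convex function takes exponentially many bits. Theorem 1 shows that the budget of the quadratic case suffices nonetheless.

**Existence of the downlink compression.** The proof rests on the following fact, which holds wherever the points $z_j$ lie in their cones.

**Theorem 2.** If (2) holds for all blocks, then for all positive weights $W_j$ there is a law satisfying (3).

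The second condition in (3) makes the barriers decrease, which forces some $z_j$ to become large. The first condition preserves, in expectation, a nonnegative *linear* function that measures the discrepancy between $z$ and the solution. A large point with bounded discrepancy points in the direction of the solution. The compression noise therefore never has to be corrected.

**Control of the local models.** Let $t_j$ be the number of steps on block $j$ before the step at which the algorithm stops or aborts. For a call $I$ of level at least one, let $z_j^{\rm end}$ and $z_j^{\rm out}$ be the points before and after the pull-back. Define
$$J_j(I)=\alpha\Phi_j(z_j^{\rm in})+(1-\alpha)\Phi_j(z_j^{\rm end})-\Phi_j(z_j^{\rm out})\ \ge0 .$$
For a call of level zero, set $J_j(I)=0$.

**Theorem 3.** In every execution and for every block $j$,
$$\frac{\delta^2}{16}\,t_j+\sum_IJ_j(I)\le7n\log(4S).$$

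The first term bounds the downlink. The second bounds the uplink: if many eigenvalues of $\Sigma_j$ change during a call, then $J_j(I)$ is large. The weights are what make this bound hold for each worker, rather than only on average.

## 4 Optimality and extension to stochastic objectives

### 4.1 Lower bound

A worker that must learn the final model clearly needs $\Omega(d\log(1/\varepsilon))$ bits. The same holds when only the server needs the model, even with a very large uplink. The bound of Alistarh and Korhonen [19] concerns the sum of both directions and does not imply this, since their quadratic instances can be solved without any downlink.

**Theorem 4.** There is a universal $c>0$ such that the following holds for $N\ge2$ and $\varepsilon\le c/N^2$. Suppose that, on every input satisfying Assumption 1, a protocol lets the server find an $\varepsilon GR$-minimizer with probability at least $9/10$. Suppose also that the server sends at most $NB$ bits in total and each worker sends at most $U$ bits. Then
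$$B\ge\frac1{30}\Big(\frac d2\log_2\frac{c}{N^2\varepsilon}-\log_2(U+1)-3\Big).$$
This remains true if all $F_i$ are smooth and strongly convex with condition number at most $3$.

When $\varepsilon$ is below a fixed inverse polynomial in $N$ and $d$, Theorems 1 and 4 determine the downlink up to the factor $O(\log^2(n)\log(Nn\mathcal L))$.

### 4.2 Statistical learning

**Corollary 1.** Let $F_i(w)=\mathbb E_{\zeta\sim\mathcal P_i}[\psi(w,\zeta)]$, where each $\psi(\cdot,\zeta)$ is convex and $G$-Lipschitz on $\mathbb B$. Suppose that worker $i$ holds $K$ samples from $\mathcal P_i$, all samples being independent. There is a protocol with
$$\mathbb E[F(w_{\rm out})]-F_*=O\big(GR/\sqrt{NK}\big)$$
in which each worker receives $O(d\log^4(NKn))$ bits and sends $O(d^2\log^9(NKn))$ bits.

This is the rate obtained by pooling all the data, with no factor due to compression. The communication is only polylogarithmic in the number of samples.

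## 5 Conclusion

Up to logarithms, the downlink needed for distributed convex optimization is the size of one model, and it can be achieved with the uplink of a cutting-plane method. It remains open whether the same downlink is possible with a single broadcast stream shared by all workers, or with a smaller uplink when $N$ is large.

---

# Supplementary material

Appendix A collects the geometric facts. Appendix B proves Theorems 1–3. Appendix C proves Theorem 4 and Corollary 1.

## A Technical results

### A.1 The lifted problem

Choose $g_i\in\partial f_i(w_*)$ with $\sum_ig_i=0$. Define
$$z_i^*=(1,w_*,f_i(w_*)),\qquad z^*_{N+i}=(\langle g_i,w_*\rangle-f_i(w_*),\,-g_i,\,1),$$
$$\Lambda(z)=\sum_{j=1}^{2N}\langle z_j,z^*_{\bar j}\rangle .$$

**Lemma S1.**

(a) We have $w_*\in\mathbb B$ and $F(w_*)\le F_*+\varepsilon/2$.

(b) The cone $\mathcal K_j$ contains the ball of radius $1/4$ around $o_j$. Hence $\|X\|\le4\langle o_j,X\rangle$ for all $X\in\mathcal K_{\bar j}$.

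(c) Every $p\in\mathcal M^\perp$ satisfies $\sum_j\langle p_j,p_{\bar j}\rangle=0$.

(d) The function $\Lambda$ vanishes on $\mathcal M$, and its $j$-th term is nonnegative on $\mathcal K_j$. Moreover $\Lambda(o)\le24N/\varepsilon$.

*Proof.* (a) The first term of $f_i$ is convex, $1$-Lipschitz, and equal to $F_i$ on $\mathbb B$. Let $\Pi$ be the projection onto $\mathbb B$. For $v\in\mathbb B$,
$$F_i(v)+\|w-v\|\ge F_i(v)+\|\Pi w-v\|\ge F_i(\Pi w).$$
Thus $f_i(w)>f_i(\Pi w)$ outside $\mathbb B$, and $w_*\in\mathbb B$. On $\mathbb B$, the regularizer lies in $[0,\varepsilon/2]$.

(b) Within distance $1/4$ of $o_i$, a point $(\tau,\tau w,\tau t)$ has $\|w\|\le1/3$ and $t\ge7/5>f_i(w)$. Within distance $1/4$ of $o_{N+i}$, a point $(a,b,\tau)$ has $\|b\|\le 1/4$ and $\tau\in[3/4,5/4]$. Since $f_i(w)\ge\frac\varepsilon2\|w\|^2-\|w\|$,
$$a+\langle b,w\rangle+\tau f_i(w)\ge a-\frac{(\tau+1/4)^2}{2\tau\varepsilon}\ge\frac2\varepsilon-\frac14-\frac{0.9}\varepsilon>0 .$$
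For the last claim, pair $X$ with $o_j-X/(4\|X\|)\in\mathcal K_j$.

(c) For $z,z'\in\mathcal M$,
$$\sum_j\langle z_j,z'_{\bar j}\rangle=\tau\sum_i(a_i'+s_i')+\tau'\sum_i(a_i+s_i)=0.\tag{S1}$$
The dimension of $\mathcal M$ is $Nn$, half the ambient dimension. So $\mathcal M^\perp$ is obtained from $\mathcal M$ by exchanging each block $j$ with $\bar j$. Apply (S1) with $z'=z$.

(d) We have $z^*\in\mathcal M$ and $z_j^*\in\mathcal K_j$. This gives the first two claims, by (S1) and duality. Next, $\|g_i\|\le3/2$ and $|f_i(w_*)|\le5/4$, so $\|z_i^*\|\le2$ and $\|z^*_{N+i}\|\le4$. Finally, $\|o_j\|\le3/\varepsilon$. ∎

### A.2 The barrier

A centered log-concave real random variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ [13]. Also, $\Phi_j$ tends to infinity at the boundary of $\mathcal K_j$ [12]. Hence $\Phi_j$ is a standard self-concordant function, and we can use the following facts [20, Section 4.1].

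Let $r=\|v\|_{\Sigma_j(z)}$. If $r<1$, then $z+v\in\operatorname{int}\mathcal K_j$. For $t\ge0$ with $z+tv\in\operatorname{int}\mathcal K_j$,
$$\|v\|_{\Sigma_j(z+tv)}\ge\frac r{1+tr},\qquad\text{and}\qquad \|v\|_{\Sigma_j(z+tv)}\le\frac r{1-tr}\ \text{ if }tr<1.\tag{S2}$$
If $r\le1/2$, then
$$\Phi_j(z+v)\le\Phi_j(z)-\langle m_j(z),v\rangle+r^2.\tag{S3}$$

A change of variables gives $\Phi_j(tz)=\Phi_j(z)-n\log t$. Differentiating this identity yields
$$\langle m_j(z),z\rangle=\|z\|_{\Sigma_j(z)}^2=\|m_j(z)\|^2_{\Sigma_j(z)^{-1}}=n.\tag{S4}$$

If $v\in\mathcal K_j$, the function $\varphi(t)=\Phi_j(z+tv)$ is nonincreasing on $[0,\infty)$. By (S2), $-\varphi'(0)\ge\int_0^\infty\varphi''\ge r$. In other words,
$$\|v\|_{\Sigma_j(z)}\le\langle m_j(z),v\rangle\qquad\text{for }v\in\mathcal K_j.\tag{S5}$$

Let $\mathcal D_j=\{z\in\rho o_j+\mathcal K_j:\|z\|\le S\}$. This is a convex subset of $\operatorname{int}\mathcal K_j$ containing $o_j$.

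**Lemma S2.** For $z\in\mathcal D_j$,
$$\Phi_j(z)\ge\Phi_j(o_j)-n\log(4S),\qquad\|m_j(z)\|\le\Gamma,\qquad\Gamma^{-1}I\preceq\Sigma_j(z)\preceq\Gamma I .$$

*Proof.* By Lemma S1(b), every $X\in\mathcal K_{\bar j}$ satisfies
$$\tfrac\rho4\|X\|\le\langle z,X\rangle\le4S\langle o_j,X\rangle .$$
The right inequality gives $\Phi_j(z)\ge\Phi_j(4So_j)$. The left one, with (S4), gives $\mathbb E\|X\|^2\le16(n^2+n)/\rho^2\le\Gamma$. This proves both upper bounds.

If $\|v\|_{\Sigma_j(z)}=1$, then $z\pm v\in\mathcal K_j$. Therefore
$$2\|v\|\le\|z+v\|+\|z-v\|\le8\langle o_{\bar j},z\rangle\le24S/\varepsilon .$$
So $\|v\|^2\le\Gamma$, which is the lower bound on $\Sigma_j(z)$. ∎

### A.3 Two lemmas

We use two results about a log-concave vector $\xi\in\mathbb R^n$ with mean zero and identity covariance. Here $c_0$ is a universal constant and $\mathsf G$ is a standard Gaussian vector.

- **Klartag [21, Theorem 1.2].** Every locally Lipschitz $\phi$ satisfies $\operatorname{Var}\phi(\xi)\le c_0\log n\cdot\mathbb E\|\nabla\phi(\xi)\|^2$.
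- **Bizeul and Klartag [22, Theorem 1.5 and Corollary 1.6].** Every convex, positively homogeneous $q:\mathbb R^n\to[0,\infty)$ satisfies $\mathbb E\,q(\mathsf G)\le c_0\log n\cdot\mathbb E\,q(\xi)$.

We choose $c_1\ge\max(c_0,1)$ large enough for the next lemma. The nuclear norm is denoted $\|\cdot\|_*$.

**Lemma S3 (Covariances on dual cones).** Let $X$ and $Y$ have log-concave densities supported in a closed convex cone $\mathcal K$ and in its dual $\mathcal K^*$, respectively. Their covariances satisfy
$$\|\Sigma_X^{1/2}\Sigma_Y^{1/2}\|_*\le\chi^2\langle\mathbb EX,\mathbb EY\rangle .$$

*Proof.* Define
$$q(x)=\inf\{t\ge0:\ t\,\mathbb EX+\Sigma_X^{1/2}x\in\mathcal K\}.$$
This function is convex and positively homogeneous. It is finite because $\mathbb EX\in\operatorname{int}\mathcal K$. The vector $\xi=\Sigma_X^{-1/2}(X-\mathbb EX)$ satisfies $q(\xi)\le1$, so $\mathbb E\,q(\mathsf G)\le c_0\log n$.

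The function $q_X(x)=\max(q(x),q(-x))$ is a seminorm. The Gaussian $L^1$ and $L^2$ norms of a seminorm agree up to a universal factor. Hence $\mathbb E\,q_X(\mathsf G)^2\le\chi^2$ for $c_1$ large enough. Define $q_Y$ in the same way.

For all $x$ and $y$,
$$q_X(x)\,\mathbb EX\pm\Sigma_X^{1/2}x\in\mathcal K,\qquad q_Y(y)\,\mathbb EY\mp\Sigma_Y^{1/2}y\in\mathcal K^* .$$
Each choice of signs gives a nonnegative inner product. Adding the two,
$$x^\top\Sigma_X^{1/2}\Sigma_Y^{1/2}y\le q_X(x)\,q_Y(y)\,\langle\mathbb EX,\mathbb EY\rangle .$$
Let $U$ and $V$ be the orthogonal matrices of left and right singular vectors of $\Sigma_X^{1/2}\Sigma_Y^{1/2}$. Put $x=U\mathsf G$ and $y=V\mathsf G$. The expectation of the left side is the nuclear norm, and Cauchy–Schwarz bounds the right side. ∎

The next lemma is the strong self-concordance property of [23]. We include its short proof.

**Lemma S4 (Motion of the covariance).** If $z$ and $z+tv$ lie in $\operatorname{int}\mathcal K_j$, with $t\ge 0$, then
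$$d_2\big(\Sigma_j(z),\Sigma_j(z+tv)\big)\le2\sqrt\chi\int_0^t\|v\|_{\Sigma_j(z+sv)}\,ds .$$

*Proof.* Let $X$ follow the law associated with $z+sv$, with mean $m$ and covariance $\Sigma$. Put $\xi=\Sigma^{-1/2}(X-m)$. Differentiating in $s$ gives
$$A:=\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}=-\mathbb E[\langle v,X-m\rangle\,\xi\xi^\top].$$
By Cauchy–Schwarz and Klartag's inequality,
$$\|A\|_F^2=-\operatorname{Cov}(\langle v,X\rangle,\xi^\top A\xi)\le\|v\|_\Sigma\cdot2\sqrt\chi\,\|A\|_F .$$
Finally, $d_2$ is the geodesic distance for the length $\int\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F\,ds$ [24, Theorem 6.1.6]. ∎

## B Proofs for `CCM`

### B.1 Existence of the compression (Theorem 2)

Fix a block $j$ and let $\gamma_j=\langle m_j,m_{\bar j}\rangle$. By (2) and Lemma S3,
$$0<\sum_k\lambda_k\le2\|\Sigma_j^{1/2}\Sigma_{\bar j}^{1/2}\|_*\le2\chi^2\gamma_j .$$
Thus $\gamma_j>0$ and $\delta^2\sum_k\lambda_k\le0.02\,\gamma_j$.

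Since $m_{\bar j}\in\mathcal K_j$, (S5) gives $\|m_{\bar j}\|_{H_j}\le\sqrt2\,\gamma_j$. Also, $\|x\|_{H_j}\le(\max_k\lambda_k)\|x\|_{H_{\bar j}^{-1}}$ for all $x$. Hence
$$\|h_{\bar j}\|_{H_j}\le\sqrt2\,\gamma_j+0.02\,\gamma_j\le1.5\,\gamma_j .$$
The same bounds hold with $j$ and $\bar j$ exchanged. Using $\delta\le0.1$, we get
$$\langle h_j,h_{\bar j}\rangle=\gamma_j+\langle h_j-m_j,h_{\bar j}\rangle+\langle m_j,h_{\bar j}-m_{\bar j}\rangle\ge(1-3\delta^2)\gamma_j\ge0.97\,\gamma_j .$$
In particular $h_{\bar j}\ne0$, so $e_{j,0}$ is well defined.

Now maximize $\mathbb E[W_j(\langle h_j,e\rangle-\delta)]$ over all laws with $\mathbb E[\iota_je]\in\mathcal M$. This linear program is bounded, and it is feasible because the codebooks are symmetric. By duality, its value is
$$\min_{p\in\mathcal M^\perp}\ \max_{j,\ e\in\mathcal E_j}\big(\langle W_jh_j-p_j,e\rangle-\delta W_j\big).$$

Suppose that this value is negative. Take a minimizer $p$ and write $p_j=W_j(h_j-x_j)$. Then $|\langle x_j,e\rangle|\le\delta$ for all $j$ and all $e\in\mathcal E_j$. The choice $e=e_{j,0}$ gives
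$$|\langle x_j,h_{\bar j}\rangle|\le1.5\,\delta\gamma_j\le0.15\,\gamma_j .$$
By construction, $\sum_{k\ge1}\lambda_ke_{j,k}e_{\bar j,k}^\top$ is the identity matrix. Therefore
$$|\langle x_j,x_{\bar j}\rangle|=\Big|\sum_{k\ge1}\lambda_k\langle x_j,e_{j,k}\rangle\langle x_{\bar j},e_{\bar j,k}\rangle\Big|\le0.02\,\gamma_j .$$
It follows that, for every $j$,
$$\langle p_j,p_{\bar j}\rangle\ge W_jW_{\bar j}\,\gamma_j\,(0.97-0.30-0.02)>0 .$$
This contradicts Lemma S1(c). ∎

### B.2 Control of the memories

**Lemma S5.** Before the step at which the algorithm stops or aborts, all points $z_j$ lie in $\mathcal D_j$. Condition (2) holds at the start of every step. Each vector uploaded in a refresh takes $O(n\log\Gamma)$ bits.

*Proof.* Call the state *$k$-good* if, for all $j$, the vector $h_j$ is the rounding of $m_j$ and
$$z_j\in\alpha^ko_j+\mathcal K_j,\qquad\|z_j\|\le S,\qquad d_\infty(H_j,\Sigma_j)\le(2k+1)\alpha .$$
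A $k$-good state is also $(k+1)$-good.

Suppose the state is $k$-good with $k\le D+1$. Then $z_j\in\mathcal D_j$ and $d_\infty(H_j,\Sigma_j)\le1/2$. By Lemma S2,
$$\|h_j-m_j\|_{H_j^{-1}}\le\sqrt{2\Gamma n}\,\Gamma^{-3}\le\delta^2 .$$
So (2) holds. The initial state is $0$-good, because rounding changes $\Sigma_j$ by at most $n\Gamma^{-3}\le\alpha/(4\Gamma)$ in operator norm.

We show by induction on $\ell$ that a call of level $\ell$ starting in a $k$-good state, with $k\le D-\ell$, ends in a $(k+1)$-good state if it is completed. When $\ell\ge1$, its two subcalls start in $k$-good and $(k+1)$-good states, so the induction hypothesis applies to both. In particular, every step of Run($D$) starts in a $D$-good state.

*The points.* A step has $\Sigma_j$-norm at most $\sqrt2\,\delta/8\le1/2$. Hence its result lies in $\frac12z_j^{\rm in}+\mathcal K_j$, and its norm is at most $S$ unless the algorithm stops. A pull-back gives a point of $\alpha z_j^{\rm in}+\mathcal K_j$, of norm at most $S$ by convexity. In both cases the new point lies in $\alpha^{k+1}o_j+\mathcal K_j$ and in $\mathcal D_j$.

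*The matrices.* Without rounding, the refresh would produce a matrix $H'$ with $d_\infty(H',\Sigma_j)\le\theta+\alpha\le1/2$. In particular, $H'\succeq I/(2\Gamma)$. For each index $l$,
$$|\sigma_l-1|\,y_ly_l^\top\preceq H_j^{\rm in}+\Sigma_j\preceq3\Gamma I .$$
So the vectors to be rounded have norm at most $\sqrt{3\Gamma}$. Together with $\|m_j\|\le\Gamma$, this gives the bit bound. It also gives
$$\|H_j-H'\|_{\rm op}\le5n^{3/2}\Gamma^{-5/2}\le\frac\alpha{4\Gamma}.$$
Thus $d_\infty(H_j,H')\le\alpha$, and $d_\infty(H_j,\Sigma_j)\le\theta+2\alpha$. ∎

By Theorem 2, every step of the algorithm is therefore well defined.

### B.3 Control of the local models (Theorem 3)

For the analysis, cancel the step at which the algorithm stops or aborts, if there is one. Let all later steps do nothing, and carry out the remaining pull-backs and refreshes. In this *completed run*, all points lie in $\mathcal D_j$ and all weights are at most $4N/\varepsilon$. We prove the inequality for the completed run, which only adds nonnegative terms to the left side.

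Consider one of the $t_j$ steps on block $j$. Put
$$\eta=\delta/8,\qquad\beta=\delta/(40n),\qquad r=\delta-\langle h_j,e\rangle .$$
By (S3) and (2), the change in the barrier satisfies
$$\Delta\Phi_j\le-\eta\langle h_j,e\rangle+\eta\delta^2+2\eta^2\le\eta(r-0.65\,\delta).$$
By (S4) and (2), $|r|\le\delta+\delta^2+\sqrt{2n}\le2\sqrt n$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\Delta\log W_j=\log(1+\beta r)\ge\beta(r-0.1\,\delta).$$
Combining the two inequalities gives
$$\Delta\Phi_j\le5n\,\Delta\log W_j-\delta^2/16 .$$
Summing over the steps on block $j$,
$$\sum_{\rm steps}\Delta\Phi_j\le5n\log(4N/\varepsilon)-\frac{\delta^2}{16}t_j.\tag{S6}$$

For a call $I$ of level $\ell(I)\ge1$,
$$\Phi_j(z_j^{\rm out})-\Phi_j(z_j^{\rm in})=(1-\alpha)\big(\Phi_j(z_j^{\rm end})-\Phi_j(z_j^{\rm in})\big)-J_j(I).$$
The difference in parentheses is the sum of the changes over the two subcalls. Unrolling this identity from the root, the final point satisfies
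$$\begin{aligned}\Phi_j(z_j^{\rm final})-\Phi_j(o_j)&=(1-\alpha)^D\sum_{\rm steps}\Delta\Phi_j-\sum_I(1-\alpha)^{D-\ell(I)}J_j(I)\\&\le(1-\alpha)^D\Big(\sum_{\rm steps}\Delta\Phi_j-\sum_IJ_j(I)\Big).\end{aligned}$$
The left side is at least $-n\log(4S)$ by Lemma S2, and $(1-\alpha)^D\ge1/2$. Hence the last parenthesis is at least $-2n\log(4S)$. Now use (S6) and $N/\varepsilon\le S$. ∎

### B.4 Communication (Theorem 1)

By (1), $T=O(Nn\mathcal L^3)$. Consequently,
$$D=O(\log(Nn\mathcal L)),\qquad\log S=O(\mathcal L),\qquad\log\Gamma=O(\mathcal L^2).$$
Theorem 3 gives
$$t_j\le112\,n\,\delta^{-2}\log(4S)=O(n\mathcal L\log^2n).$$
By (1), $\sum_jt_j<T$. Since Run($D$) contains $T$ steps, the algorithm always stops or aborts.

**Downlink.** A step costs $O(\log n)$ bits for the index and causes at most $2D$ signals. The final model costs $O(d\mathcal L)$ bits. The owner of blocks $j$ and $\bar j$ therefore receives
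$$O\big((t_j+t_{\bar j}+1)(D+\log n)+d\mathcal L\big)$$
bits, which is the stated bound.

**Uplink.** Consider a call $I$ of the completed run in which block $j$ moves. We claim that
$$d_2(\Sigma_j^{\rm in},\Sigma_j^{\rm out})\le2\sqrt\chi\Big(1+\sqrt{J_j(I)\log\Gamma/\alpha}\Big).\tag{S7}$$
At level zero, this follows from Lemma S4 and (S2).

At higher levels, put $v=z_j^{\rm end}-z_j^{\rm in}$ and $\varphi(s)=\Phi_j(z_j^{\rm in}+sv)$. The segment lies in $\mathcal D_j$, so $\varphi''\le4S^2\Gamma\le\Gamma^2$ on $[0,1]$. Taylor's formula gives
$$J_j(I)=\alpha\int_0^{1-\alpha}s\,\varphi''(s)\,ds+(1-\alpha)\int_{1-\alpha}^1(1-s)\,\varphi''(s)\,ds .$$
We split the next integral at $s=1/\Gamma$ and apply Cauchy–Schwarz:
$$\int_0^{1-\alpha}\sqrt{\varphi''(s)}\,ds\le1+\Big(\int_0^{1-\alpha}s\,\varphi''(s)\,ds\Big)^{1/2}\Big(\int_{1/\Gamma}^1\frac{ds}s\Big)^{1/2}\le1+\sqrt{\frac{J_j(I)\log\Gamma}\alpha}.$$
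Lemma S4 now proves (S7).

Compare the ordered generalized eigenvalues of $(\Sigma_j^{\rm out},H_j^{\rm in})$ with those of $(\Sigma_j^{\rm out},\Sigma_j^{\rm in})$. By the Courant–Fischer theorem, their logarithms differ by at most $\theta$. Each uploaded index therefore corresponds to an eigenvalue of the second pair whose logarithm exceeds $\alpha$ in absolute value. Counting $h_j$, the refresh uploads at most
$$1+\alpha^{-2}d_2(\Sigma_j^{\rm in},\Sigma_j^{\rm out})^2\le1+8\chi\alpha^{-2}\big(1+J_j(I)\log\Gamma/\alpha\big)$$
vectors.

Block $j$ moves in at most $(D+1)t_j=O(n\mathcal L^4)$ calls, and $\sum_IJ_j(I)=O(n\mathcal L)$ by Theorem 3. Since $\chi$ and $1/\alpha$ are $O(\mathcal L)$, the total is $O(n\mathcal L^7)$ vectors, each of $O(n\mathcal L^2)$ bits. The initial upload takes $O(n^2\mathcal L^2)$ bits. Acknowledgments and the final model cost less. The uplink is thus $O(d^2\mathcal L^9)$.

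### B.5 Accuracy (Theorem 1)

**Aborting is unlikely.** By the second condition in (3), $\sum_jW_j$ is a nonnegative supermartingale with initial value $2N$. By the maximal inequality, the algorithm aborts with probability at most $\varepsilon/2$.

**The discrepancy stays bounded.** Let $\Delta_s=\frac\delta8\iota_je$ be the increment at step $s$. This time we keep the step at which the algorithm stops, and set $\Delta_s=0$ afterwards.

A pull-back multiplies the contribution of every step in its call by $1-\alpha$. The point just after step $t$ is therefore
$$Z_t=o+\sum_{s\le t}c_{s,t}\Delta_s ,$$
where the coefficients $c_{s,t}$ depend only on the call tree. In particular, they are *deterministic*.

By the first condition in (3) and Lemma S1(d), $\mathbb E\Lambda(\Delta_s)=0$. Hence $\mathbb E\Lambda(Z_t)=\Lambda(o)\le24N/\varepsilon$. Each block of $Z_t$ lies in its cone, so $\Lambda(Z_t)\ge0$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon/2$,
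$$\max_{t\le T}\Lambda(Z_t)\le\Lambda_0:=48\,TN/\varepsilon^2 .$$

So, with probability at least $1-\varepsilon$, the algorithm decodes a point $z_j\in\operatorname{int}\mathcal K_j$ such that
$$\langle z_j,z_{\bar j}^*\rangle\le\Lambda_0,\qquad\|z_j\|>S\ge60\,\Lambda_0/\varepsilon^3.\tag{S8}$$

**Decoding is correct.** Put $u=\hat w-w_*$, and suppose that $\|u\|>\varepsilon/2$. We show that this contradicts (S8).

*Case $j=i\le N$.* Write $z_j=(\tau,\tau\hat w,\tau t)$ with $\tau>0$, and let $\omega=t-f_i(w_*)-\langle g_i,u\rangle$. Then $\tau\omega=\langle z_j,z^*_{\bar j}\rangle\le\Lambda_0$. Strong convexity gives $\omega\ge\frac\varepsilon2\|u\|^2$. Thus $\tau\le8\Lambda_0/\varepsilon^3$ and $\tau\|u\|\le4\Lambda_0/\varepsilon^2$. Since
$$z_j=\tau z_i^*+(0,\ \tau u,\ \tau\omega+\tau\langle g_i,u\rangle),$$
we obtain $\|z_j\|\le2\tau+2.5\,\tau\|u\|+\Lambda_0\le22\,\Lambda_0/\varepsilon^3$.

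*Case $j=N+i$.* Write $z_j=(a,b,\tau)$ with $\tau>0$, and let $\phi(w)=a+\langle b,w\rangle+\tau f_i(w)$. This function is nonnegative, $\tau\varepsilon$-strongly convex, and minimized at $\hat w$. Also $\phi(w_*)=\langle z_j,z^*_{\bar j}\rangle\le\Lambda_0$. Hence $\tau\le8\Lambda_0/\varepsilon^3$.

The function $f_i$ is $2$-Lipschitz on $2\mathbb B$. If $b\neq 0$, the inequality $\phi(w_*-b/\|b\|)\ge0$ therefore gives $\|b\|\le\Lambda_0+2\tau$. Moreover, $|a|\le\Lambda_0+\|b\|+2\tau$. So $\|z_j\|\le3\Lambda_0+7\tau<60\,\Lambda_0/\varepsilon^3$.

Both cases contradict (S8), so $\|\hat w-w_*\|\le\varepsilon/2$. Projection does not increase the distance to $w_*\in\mathbb B$, and thus $\|w_{\rm out}-w_*\|\le3\varepsilon/2$. Lemma S1(a) gives $F(w_{\rm out})\le F_*+2\varepsilon$. This completes the proof of Theorem 1. ∎

## C Proofs for Section 4

### C.1 Lower bound (Theorem 4)

We embed an indexing problem and tabulate the replies of one worker. Tabulation is a standard argument in asymmetric communication complexity [25]. Take $G=R=1$.

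**The instance.** Fix a smooth cutoff $\vartheta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\phi(u)=u_1\vartheta(\|u\|)$. There is a universal $\sigma\in(0,1/2]$ such that
$$\sigma\|\nabla\phi\|\le1/2,\qquad\sigma\|\nabla^2\phi\|_{\rm op}\le1/2 .$$
Set $c=(\sigma/48)^2$ and $r=6N\sqrt\varepsilon/\sigma\le1/8$. Let $V$ be a maximal $2r$-separated subset of $\frac14\mathbb B$. Comparing volumes gives
$$|V|\ge(8r)^{-d}=\big(c/(N^2\varepsilon)\big)^{d/2}.$$

Let $k=\lfloor N/2\rfloor$. Each worker $i\le k$ holds a table $s_i\in\{0,1\}^V$ and the function
$$F_i(w)=\frac14\|w\|^2-\frac{\sigma r^2}2\sum_{u\in V}s_{i,u}\,\phi\Big(\frac{w-u}r\Big).$$
The other workers all hold the same point $v\in V$ and the function
$$F_i(w)=\frac14\|w\|^2-\frac N{2(N-k)}\langle v,w\rangle .$$
The supports of the bumps have disjoint interiors. All Hessians therefore lie between $\frac14I$ and $\frac34I$, and all functions are $1$-Lipschitz on $\mathbb B$.

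Let $\mathbf e_1$ be the first basis vector. The gradient of $F$ vanishes at
$$v+\frac{\sigma r}N\Big(\sum_{i\le k}s_{i,v}\Big)\mathbf e_1 ,$$
because this point is within $r/2$ of $v$, where the bump is linear. By strong convexity, every $\varepsilon$-minimizer is within distance $\sqrt{8\varepsilon}<\sigma r/(2N)$ of this point. Together with $v$, it therefore determines $\sum_{i\le k}s_{i,v}$.

**The argument.** Draw $v$ and all tables independently and uniformly. Some worker $i\le k$ receives at most $NB/k\le3B$ bits in expectation. With probability at least $0.8$, this worker receives at most $30B$ bits and the protocol succeeds. Fix all coins and all other tables so that this remains true over the draw of $(s_i,v)$.

For every binary string of length at most $30B$, record the reply that worker $i$ makes after receiving exactly that string. Record the empty string if there is no reply or if it exceeds $U$ bits. The resulting list $\mathcal T$ is a function of $s_i$, and it takes at most $2^{30B+1}(U+1)$ bits.

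Given $\mathcal T$ and $v$, we can simulate every execution in which worker $i$ receives at most $30B$ bits. We can therefore guess $s_{i,v}$ with error probability at most $0.2$. Let $\mathrm h$ be the binary entropy function. Fano's inequality and the concavity of $\mathrm h$ give
$$\mathrm H(s_i\mid\mathcal T)\le\sum_{u\in V}\mathrm H(s_{i,u}\mid\mathcal T)\le|V|\,\mathrm h(0.2)\le\tfrac34|V| .$$
Since $\mathrm H(s_i)=|V|$, we get $2^{30B+1}(U+1)\ge|V|/4$. Taking logarithms proves the theorem. ∎

### C.2 Statistical rate (Corollary 1)

We use the stability argument of [26]. Take $G=R=1$, $M=NK$ and $\lambda=M^{-1/2}$. Let $\widehat F$ be the empirical risk over all $M$ samples, and let $\tilde w$ minimize $\widehat F+\frac\lambda2\|\cdot\|^2$ on $\mathbb B$.

Replacing one sample changes this objective by a $(2/M)$-Lipschitz function, so it moves $\tilde w$ by at most $2/(\lambda M)$. Exchanging each sample in turn with an independent copy from the same law gives
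$$\mathbb E[F(\tilde w)-\widehat F(\tilde w)]\le2/(\lambda M).$$
Also, $\mathbb E\widehat F(\tilde w)\le F_*+\lambda/2$. Hence $\mathbb EF(\tilde w)-F_*\le3/\sqrt M$.

Run `CCM` on the regularized local empirical risks, which are $2$-Lipschitz, with $\varepsilon=1/(4M^2)$. Output $0$ if it aborts. With probability at least $1-\varepsilon$, the regularized objective at $w_{\rm out}$ is within $M^{-2}$ of its minimum. Strong convexity then gives $\|w_{\rm out}-\tilde w\|\le\sqrt2\,M^{-3/4}$. The failure event adds at most $2\varepsilon$ to the expected excess risk. The bit bounds follow from Theorem 1, since $\mathcal L=O(\log(NKn))$. ∎
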